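# Learning Multiplicity Tree Automata from Least Counterexamples under an Unknown Compatible Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inference of multiplicity tree automata without membership queries. The equivalence oracle returns the least counterexample, with its value, for a fixed well-order on trees that is compatible with contexts. We show that the learner does not need to know this order. Over any field, a minimal automaton with r states and |A| parameters is identified after at most |A| − r(r+1)/2 counterexamples and polynomially many field operations. If the order is known, |A| − r² counterexamples suffice, and this number is exactly optimal for deterministic learners over every infinite field. For maximal arity at least 2, we also determine the exact worst-case size of a smallest tree separating two automata with r ≥ 2 states.

**Keywords:** multiplicity tree automata, hierarchical generators, learning from equivalence queries.

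## 1 Introduction

A multiplicity tree automaton assigns to each tree an element of a field by composing multilinear maps [BR82]. Habrard and Oncina [HO06] showed how to learn these automata in Angluin's model [Ang87], extending the string case [BBB+00]. For a target with r states and |A| parameters, they use r equivalence queries and |A|m membership queries, where m is the size of the largest counterexample. Marušić and Worrell [MW15] represent trees by directed acyclic graphs (DAGs). With minimal counterexamples their number of queries is quadratic in |A|. They also prove a lower bound linear in |A|, following Bisht et al. [BBM06].

The method of [HO06] rests on a *hierarchical generator*, a subtree-closed basis of the Hankel matrix which is extracted greedily along an order on trees. The same greedy procedure is the natural way to build an equivalence oracle [Sei90, Tze92]. If its order is compatible with contexts, such an oracle returns the least counterexample. The order, however, is private to the oracle: it may be by size, breadth-first, or by some costs on the symbols. We ask whether membership queries are still needed against such an oracle *when the learner does not know which order it uses*.

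Least counterexamples have been studied for strings under the known length-lexicographic order. Ibarra and Jiang [IJ91] learn a deterministic automaton with n states over Σ from |Σ|n³ of them, and Birkendorf et al. [BBS00] from fewer than |Σ|n². The latter also comment on multiplicity string automata, and we claim no novelty for the polynomial learnability of those under a known order. The algorithms of Berlekamp–Massey [Mas69] and Sakata [Sak90] for linear recurrences likewise proceed along a known order. A known order tells the learner which values each counterexample certifies. We know of no earlier result for an unknown order, even for deterministic string automata.

We prove the following for least counterexamples, given with their values, under a compatible order.

- If the order is unknown, |A| − r(r+1)/2 counterexamples suffice over any field (Theorem 1). The same method learns deterministic tree automata with deterministic hypotheses (Theorem 2).
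- If the order is known, |A| − r² suffice (Theorem 3).
- Over an infinite field, every deterministic learner needs |A| − r² in the worst case. Over ℝ or an algebraically closed field, allowing membership queries does not lower this total (Theorem 4).

When some symbol has arity at least 2 we have |A| ≥ r³, so Theorem 1 is within a factor 1 + O(1/r) of the lower bound. Our oracle is more constrained than those of [HO06, MW15], and we claim no improvement for arbitrary counterexamples.

Our tools also settle how large a smallest counterexample can be. For two automata with r states and maximal arity p ≥ 2, the known bound of 2r distinct subtrees [Sei90, MW15] allows Θ(p^(2r)) nodes for fixed p. For r ≥ 2, the exact worst case is 2(1 + p + ⋯ + p^r) − p − 1 (Theorem 5).

The principle of our algorithm is that the learner answers its own membership queries with its current hypothesis. Some of these answers may be false, and it cannot tell which. We show that in the linear relations it is looking for, every false answer has coefficient zero.

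Section 2 fixes notation and Section 3 studies the Hankel matrix on an initial segment of the order. Section 4 gives the algorithm, Section 5 the lower bound, and Section 6 the size bound.

## 2 Background

### 2.1 Series and Automata

Let K be a field and F = F₀ ∪ ⋯ ∪ F_p a finite ranked alphabet, with p ≥ 1 and with F₀ and F_p nonempty. The set of trees is M(F). A *context* is a tree with exactly one leaf labelled by a new symbol □, and t·c is obtained by substituting t for □ in c. The size |·| counts the nodes other than □.

A *multiplicity tree automaton* (MTA) is a triple (V, μ, λ). Here V is a finite-dimensional vector space, μ(f) : V^i → V is multilinear for f ∈ F_i, and λ is a linear form. We put μ(f(t₁,…,t_i)) = μ(f)(μ(t₁),…,μ(t_i)), and identify the automaton with the series t ↦ λ(μ(t)). For each context c, the vector μ(t·c) is a linear function of μ(t).

The *Hankel matrix* H_S of a series S : M(F) → K has entry S(t·c) in row t and column c. Its rank, written rank(S), is the least dimension of an MTA computing S [BL83, HO06]. All series below have finite rank. Put N(d) = Σ_i |F_i| d^i. An MTA A of dimension r has

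|A| = r·N(r) + r

parameters.

Fix a ∈ F₀ and f ∈ F_p, and let P₁ = a and P_{i+1} = f(P_i,…,P_i). The size of P_i is s_i = 1 + p + ⋯ + p^(i−1). A tree with at most i distinct subtrees has at most s_i nodes.

### 2.2 Compatible Orders

**Definition 1.** A well-order < on M(F) is *compatible* if x < y implies x·c < y·c for every context c.

In a compatible order x ≤ x·c, since otherwise x > x·c > (x·c)·c > ⋯ would descend forever. Hence proper subtrees are smaller.

For example, give the symbols positive costs, compare trees by total cost, and break ties lexicographically on the prefix notation. With unit costs we call this the *size order*. Another example is the breadth-first order: constants come first, and other trees are compared by greatest child, then by root symbol, then by their children from left to right.

The oracle for a target S holds a fixed compatible order. Given a hypothesis h, it answers YES if h = S. Otherwise it returns the least tree z with h(z) ≠ S(z), as a minimal DAG, together with S(z).

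Some assumption such as compatibility is needed. Given an unrestricted oracle, answer each query with the oldest past counterexample that still applies, and consult the oracle only if there is none. These answers are least for an order that begins with the counterexamples in order of arrival. An arbitrary unknown order therefore gives no advantage. Learning deterministic automata in polynomial time from unrestricted equivalence queries would break RSA [Ang88, KV94].

### 2.3 Automata on a Subtree-Closed Set

Let B be a finite subtree-closed set of trees. Its *border* ∂B consists of the trees outside B whose children all lie in B. It has N(|B|) − |B| elements. Every tree outside B can be written u·c with u ∈ ∂B, by taking for u a minimal subtree outside B.

Given scalars λ(b) for b ∈ B and vectors α_u ∈ K^B for u ∈ ∂B, we define an MTA A(B, α, λ) as in [HO06]. Its space is K^B, with basis B. For g ∈ F_i and b₁,…,b_i ∈ B, let t = g(b₁,…,b_i). Then μ(g)(b₁,…,b_i) is the basis vector t if t ∈ B, and α_t otherwise. The resulting series h satisfies

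h(b) = λ(b) for b ∈ B,  h(u·c) = Σ_{b∈B} α_u(b) h(b·c) for u ∈ ∂B.  (1)

## 3 Hankel Matrix on a Segment

Fix a compatible order. A *segment* is a downward closed set of trees.

### 3.1 Generators

**Definition 2.** For a segment I and a tree x, let C_I(x) = {c : x·c ∈ I}. The tree x is *reducible on I* for S if there are scalars β_y, finitely many of them nonzero, such that

S(x·c) = Σ_{y<x} β_y S(y·c) for all c ∈ C_I(x).  (2)

Let G_S(I) be the set of trees that are not reducible on I, and let G_S = G_S(M(F)).

The set G_S is the hierarchical generator of [HO06] for this order. The set G_S(I) is a tree analogue of Sakata's delta set [Sak90].

**Lemma 1.**

(a) G_S(I) is contained in I, grows with I, and depends only on the values of S on I.

(b) G_S(I) is subtree-closed.

(c) On the columns C_I(x), row x is a combination of rows b ∈ G_S(I) with b ≤ x.

(d) |G_S| = rank(S). If h agrees with S on I, then G_S(I) ⊆ G_h.

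*Proof.* (a) If x ∉ I, then C_I(x) is empty and x is reducible. Enlarging I adds conditions to (2). All trees evaluated in (2) lie in I.

(b) Suppose (2) holds for x, and let d be a context. Applying (2) to the contexts d·c shows that on C_I(x·d), row x·d is a combination of rows y·d < x·d. So a tree with a reducible subtree is reducible.

(c) Use well-founded induction on x. If x ∉ G_S(I), apply (2) and note that C_I(x) ⊆ C_I(y) for y < x.

(d) The rows of G_S span all rows by (c). They are independent, since the greatest tree in a linear dependence would be reducible. Finally, G_S(I) = G_h(I) ⊆ G_h by (a). ∎

### 3.2 The First Disagreement

**Lemma 2.** Let z be the least tree on which S and S′ differ.

(a) z has at most rank(S) + rank(S′) distinct subtrees.

(b) If z = u·c with u ∉ G_{S′}, then column c of H_S is not a combination of the columns c′ with u·c′ < z.

*Proof.* (a) In column □ of the Hankel matrix of S − S′, row z is nonzero and all smaller rows are zero. So z ∈ G_{S−S′}, and Lemma 1(b,d) applies.

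(b) Write row u of H_{S′} as a combination of rows y < u with coefficients β_y. The quantity

φ(c′) = S(u·c′) − Σ_y β_y S(y·c′)

is a linear function of column c′ of H_S. If u·c′ ≤ z, every y·c′ is less than z, so φ(c′) = S(u·c′) − S′(u·c′). This vanishes when u·c′ < z, but not for c′ = c. ∎

Algorithm 1 is the usual equivalence test, run along the order.

> **Algorithm 1: Least(A, A′)**
>
> **input:** two MTA; μ(t) denotes the pair of their vectors on t
> **output:** the least tree on which they differ, or YES
>
> 1. B ← ∅.
> 2. Let t be the least tree of ∂B with μ(t) outside the span of μ(B). If there is none, return YES.
> 3. If A(t) ≠ A′(t), return t. Otherwise add t to B and go to 2.

**Lemma 3.** Algorithm 1 is correct and uses polynomially many field operations and comparisons.

*Proof.* Let R be the set of trees x such that μ(x) is outside the span of {μ(y) : y < x}. As in Lemma 1, R is subtree-closed, and each μ(x) is spanned by the μ(b) with b ∈ R and b ≤ x. Also |R| is at most the sum of the two dimensions.

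Suppose B consists of the first elements of R. If R has a next element x, then x ∈ ∂B and all smaller trees have their vectors in the span of μ(B). So step 2 selects x. If B = R, step 2 returns YES. Thus R is enumerated in increasing order. The least disagreement belongs to R, because A(t) − A′(t) is linear in μ(t). ∎

## 4 Inference Algorithm

### 4.1 Unknown Order

Algorithm 2 keeps a subtree-closed set B and, for each u ∈ ∂B, a list E_u of triples (hypothesis, context, value). It never compares two trees in the order.

> **Algorithm 2: LearnLeast(EQ)**
>
> **input:** a least-counterexample oracle EQ for S
> **output:** a minimal MTA for S
>
> 1. B ← ∅. Whenever a tree u enters ∂B, now or later, set α_u ← 0 and E_u ← ∅.
> 2. Submit h = A(B, α, λ). If the answer is YES, return h. Otherwise receive z and S(z).
> 3. Write z = u·c with u ∈ ∂B. Append (h, c, S(z)) to E_u.
> 4. Consider the system in the unknown ξ ∈ K^B:
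>
>    Σ_{b∈B} ξ(b) g(b·c′) = κ for all (g, c′, κ) ∈ E_u.  (3)
>
>    If it has a solution, let α_u be any solution.
> 5. If it has none, *promote* u: add u to B and extend every α by a zero coordinate. Set λ(u) ← S(z) if u = z, and λ(u) ← h(u) otherwise.
> 6. Go to 2.

In step 5, u ≠ z implies u < z, so λ(u) = S(u) in both cases. Hence every hypothesis is correct on B. In particular z ∉ B, and step 3 is possible.

For example, let S count the occurrences of a binary symbol f over ℚ, with one constant a and the size order (a before f). The tree b = f(a,a) is returned twice, which promotes a and then b. Next come f(a,b) and f(b,a), and we may take α = 2b for both. The following counterexample is f(a,f(a,b)), with value 3. For u = f(a,b), system (3) now reads ξ(b) = 2 and ξ(a) + 2ξ(b) = 3, which gives the correct transition 2b − a.

Let z_k be the k-th counterexample and h_k the hypothesis it refutes. Let B_k be the set B after z_k has been processed, with B₀ = ∅. Put

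w_k = max(z₁,…,z_k), I_k = {t : t ≤ w_k}, J_k = {t : t < w_k}, I₀ = ∅.

We call z_k a *record* if it is greater than all earlier counterexamples.

**Lemma 4.** For every k ≥ 1,

G_S(J_k) ⊆ B_{k−1} ⊆ B_k ⊆ G_S(I_k).

If z_k is a record, then B_{k−1} = G_S(J_k) = G_{h_k}.

*Proof.* We use induction on k, starting from B₀ ⊆ G_S(I₀).

If z_k is a record, then I_{k−1} ⊆ J_k and h_k agrees with S on J_k. Lemma 1 gives

B_{k−1} ⊆ G_S(J_k) ⊆ G_{h_k}.

Since h_k has dimension |B_{k−1}|, we have |G_{h_k}| ≤ |B_{k−1}|, and the three sets are equal. If z_k is not a record, then J_k = J_{k−1}, and the first inclusion follows by induction.

For the last inclusion, let u be the tree chosen in round k, and suppose u ∉ G_S(I_k). We must show that u is not promoted.

On the columns C = C_{I_k}(u), row u is a combination of rows y < u. For such y and c ∈ C we have the strict inequality y·c < u·c ≤ w_k, so C ⊆ C_{J_k}(y). By Lemma 1(c) and the first inclusion, there is β ∈ K^{B_{k−1}}, *supported on trees b < u*, with

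S(u·c) = Σ_b β(b) S(b·c) for all c ∈ C.

Take any (g, c, κ) ∈ E_u. The tree u·c was the least counterexample to g. Therefore c ∈ C, κ = S(u·c), and g(b·c) = S(b·c) for every b < u. The entries g(b·c) with b > u may be false, but β is zero there. So β solves (3), and u is not promoted. ∎

**Theorem 1.** Let K be any field, and let the oracle use any fixed compatible order. Let S have rank r and minimal automaton A. Algorithm 2 returns a minimal MTA for S after at most |A| − r(r+1)/2 counterexamples. Its hypotheses have dimension at most r, and its number of field operations is polynomial in |A| and p.

*Proof.* By Lemma 4, B ⊆ G_S at all times, so |B| ≤ r.

Suppose a tree u has just received its j-th triple, and let d = |B| at that moment. Let L_i ⊆ K^B be the set of solutions of the first i equations of (3), with L₀ = K^B. Consider the vector α_u in force when the i-th triple (g, c, κ) was created, extended by zeros. It lies in L_{i−1}. It does not lie in L_i, because by (1) the left side of the i-th equation equals g(u·c) ≠ κ. Hence

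L₀ ⊋ L₁ ⊋ ⋯ ⊋ L_j.  (4)

Each L_i is an affine subspace or empty. So j ≤ d if L_j is nonempty, and j ≤ d + 1 in any case.

The i-th promoted tree thus receives at most i triples, and a tree that is never promoted receives at most r. All these trees lie in the finite set G_S ∪ ∂G_S, so the algorithm halts. Its output computes S, which forces |B| = r and B = G_S. The number of counterexamples is at most

r(r+1)/2 + r(N(r) − r) = |A| − r(r+1)/2.

By Lemma 2(a), each counterexample is a DAG with at most 2r nodes, and each stored context is given by a path in such a DAG. The coefficients g(b·c) are evaluated bottom-up on these DAGs. Each system (3) has at most r unknowns and r + 1 equations. This gives the bound on operations. ∎

**Corollary 1.** For every segment I, the least dimension of an MTA agreeing with S on I is |G_S(I)|.

*Proof.* The lower bound is Lemma 1(d). For the upper bound, run Algorithm 2 until it halts or first receives a counterexample outside I. The last hypothesis submitted agrees with S on I, and its basis is contained in G_S(I) by Lemma 4. ∎

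### 4.2 Deterministic Automata

We allow deterministic bottom-up automata to be partial, so a minimal one has no dead state.

**Theorem 2.** Let a regular tree language have a minimal deterministic automaton with n states. Under any fixed unknown compatible order, this automaton can be learned in polynomial time from at most n·N(n) − n(n−1)/2 least counterexamples. All hypotheses are deterministic and have at most n states.

*Proof.* Let S be the characteristic series over the two-element field, so that S(z) = 1 − h(z) for each counterexample. In steps 4 and 5, admit as solutions only the zero vector and the basis vectors. Every hypothesis is then deterministic.

Restrict Definition 2 in the same way: the right side of (2) must be zero or a single row. Such combinations are closed under substitution, so the proof of Lemma 1(a–c) is unchanged. Now G_S contains the least tree of each distinct nonzero row. By the Myhill–Nerode theorem, Lemma 1(d) holds with the rank replaced by the least number of states of a deterministic automaton.

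The proof of Lemma 4 uses only these facts, and the vector β it produces is now zero or a basis vector. In (4), the set L₀ has d + 1 elements, which gives the same bounds on j. The count in Theorem 1 follows with r replaced by n. Both S and h have rank at most n, so Lemma 2(a) still bounds the counterexamples. ∎

### 4.3 Known Order

**Lemma 5.** A run of Algorithm 2 contains at most |A| − r² records.

*Proof.* Records are distinct, so at most r of them lie in G_S. Write each other record as z_k = u·c with u ∈ ∂G_S, and assign it to u. By Lemma 4, G_{h_k} ⊆ G_S, so u ∉ G_{h_k}. By Lemma 2(b), column c of H_S is outside the span of the columns of the earlier records assigned to u. Hence at most r records are assigned to u. The total is at most r + r(N(r) − r) = |A| − r². ∎

**Theorem 3.** Over any field, a learner that can compare trees in the oracle's compatible order identifies a minimal MTA after at most |A| − r² counterexamples. Its numbers of field operations and comparisons are polynomial in |A| and p.

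*Proof.* The learner runs Algorithm 2 and computes the non-records itself. Let w be the latest record and g the hypothesis it refuted. Let 1_w be the characteristic series of {w}, which has an automaton with one state per distinct subtree of w. The series

S′ = g + (S(w) − g(w))·1_w

has an automaton of dimension at most 3r and agrees with S on all t ≤ w.

Before submitting h, the learner runs Least(h, S′). If the result is a tree t ≤ w, then (t, S′(t)) is the answer the oracle would give. Otherwise h is correct up to w and the learner asks the oracle, which returns YES or a record. Lemma 5 concludes. ∎

With one constant and one unary symbol, |A| − r² = 2r, the familiar number of terms needed by the Berlekamp–Massey algorithm.

## 5 Lower Bound

Fix a compatible order and r ≥ 1, and put D = r + r(N(r) − r) = |A| − r². Counting parameters by means of a generic automaton is an idea of [BBM06, MW15]. We combine it with Lemma 5 to obtain parameters that appear one at a time along the order.

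**Lemma 6.** There are trees t₁ < ⋯ < t_D, a nonzero polynomial Q ∈ K[y₁,…,y_D], and a function R_t ∈ K[y₁,…,y_D, 1/Q] for each tree t, such that:

(a) R_{t_i} = y_i, and R_t ∈ K(y₁,…,y_{i−1}) for t < t_i;

(b) for every η ∈ K^D with Q(η) ≠ 0, the series S_η(t) = R_t(η) has rank r.

*Proof.* Let B = {P₁,…,P_r}. Take the D entries of λ and α to be independent indeterminates X. Let t ↦ R_t be the series of A(B, α, λ) over the field K(X).

Setting α = 0, λ(P_r) = 1 and λ(P_i) = 0 for i < r gives the series 1_{P_r}. Its generator contains P_r and all its subtrees, so it has rank r. Hence some r × r Hankel minor Δ of R is a nonzero polynomial in X, and R has rank r.

The rows of B span all rows of H_R, so they are independent. By (1), each α_u is then the unique solution of a linear system whose coefficients are values of R, and λ(b) = R_b. Thus the values of R generate K(X) over K.

Run Algorithm 2 on R over K(X), solving each system within the field generated by its coefficients. Let t₁ < ⋯ < t_k be the records, and put y_i = R_{t_i}.

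As long as only i records have been received, every number computed lies in K(y₁,…,y_i). This follows by induction on the rounds: a non-record is at most the latest record t_i, so its value is y_i or a value of the hypothesis refuted by t_i. That hypothesis is correct below t_i and has entries in K(y₁,…,y_{i−1}), which gives the property in (a).

The final hypothesis computes R, so K(X) = K(y₁,…,y_k). This field has transcendence degree D, and k ≤ D by Lemma 5. Hence k = D and the y_i are algebraically independent.

Write the X's as rational functions of the y_i. Let Q be the product of their denominators and the numerator of Δ. If Q(η) ≠ 0, specialising at η gives an automaton of dimension r with a nonzero Hankel minor of order r. This proves (b). ∎

**Theorem 4.** Let K be infinite. Consider a deterministic learner for the series of rank r ≥ 1, which may know r and the compatible order, and may submit arbitrary series. On some target it receives at least |A| − r² least counterexamples.

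If K is ℝ or algebraically closed and membership queries are also allowed, the same bound holds for the total number of counterexamples and membership queries.

*Proof.* The candidate targets are the series S_η with Q(η) ≠ 0. They are distinct, since S_η(t_i) = η_i.

For t < t_i, write R_t in lowest terms. Its numerator and denominator involve only y₁,…,y_{i−1}, and the denominator divides a power of Q. So S_η(t) depends only on η₁,…,η_{i−1}.

An adversary fixes the coordinates in turn, so that Q remains a nonzero polynomial in the others. Suppose η₁,…,η_{i−1} are fixed, with i ≤ D, and h is submitted. All remaining candidates agree below t_i. If h differs from them there, the adversary returns the least such tree and its value. Otherwise it chooses η_i ≠ h(t_i) keeping Q nonzero, which excludes only finitely many values, and returns (t_i, η_i).

Each answer is correct for all remaining candidates and fixes at most one coordinate. After fewer than D answers, infinitely many candidates remain.

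Now allow membership queries, and let K be algebraically closed. The adversary keeps an irreducible subvariety Y of {Q ≠ 0} consistent with all its answers, initially of dimension D. Suppose dim Y ≥ 1.

- For a membership query t, it picks any η ∈ Y.
- For a hypothesis h, it takes the least tree t on which some S_η with η ∈ Y differs from h, and picks such an η.

It answers with t and R_t(η). It then replaces Y by a component of {η′ ∈ Y : R_t(η′) = R_t(η)}. The dimension drops by at most one, so D answers are needed to isolate the target.

Over ℝ, let Y instead be a connected smooth submanifold of {Q ≠ 0}. If R_t is constant on Y, keep Y. Otherwise choose η where the differential of R_t on Y is nonzero, with R_t(η) ≠ h(t) in the case of an equivalence query. Near η the level set is a connected submanifold of codimension one, and the same count applies. ∎

## 6 Size of the Counterexamples

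In this section p ≥ 2 and < is the size order. Put T(x) = 1 + px, so that s_{i+1} = T(s_i), and put γ_r = s_{r+1} − s₂.

**Lemma 7.** If S has rank r ≥ 1, the columns c with |c| ≤ γ_r span the column space of H_S.

*Proof.* We use strong induction on r. Let G = G_S. The rows of G are independent on some finite set C of columns. If a segment I contains every x·c with x ∈ G and c ∈ C, then G_S(I) = G. Indeed, by Lemma 1(c), a relation (2) for some x ∈ G would give a dependence among the rows of G on C.

So there is a least tree w with G_S({t ≤ w}) = G. The set B = G_S({t < w}) has size ρ < r. By Corollary 1, some series h of rank ρ agrees with S below w. By Lemma 1(d), h(w) ≠ S(w). Let y be the least tree of G ∖ B. We first show that

|w| − |y| ≤ γ_r.  (5)

If w ∈ G, then |w| − |y| ≤ s_r − 1 ≤ γ_r.

Otherwise write w = u·c with u ∈ ∂G. Apply Lemma 2(b) to the pair (h, S). Column c of H_h is outside the span of the columns of smaller size. So ρ ≥ 1 and, by induction, |c| ≤ γ_ρ.

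The trees of B have size at most s_ρ. The children of y lie in B, so |y| ≤ s_{ρ+1}. Starting from B ∪ {y}, add the other r − ρ − 1 trees of G in increasing order, and then u. Each added tree has its children among the previous ones. Therefore, with T^(k) the k-th iterate of T,

|u| ≤ T^(r−ρ)(max(s_ρ, |y|)).

If |y| ≥ s_ρ, then |u| − |y| ≤ s_{r+1} − s_{ρ+1}, because T^(r−ρ)(x) − x increases with x. If |y| < s_ρ, then

|u| ≤ s_r ≤ p^r = s_{r+1} − s_r ≤ s_{r+1} − s_{ρ+1}.

In both cases, adding |c| ≤ γ_ρ gives (5).

Now take a nonzero formal combination v of trees of G, and let x be the greatest tree occurring in it. Extend S and h linearly. It suffices to find c with |c| ≤ γ_r and S(v·c) ≠ 0.

Suppose x ≥ y. Since x is not reducible on {t ≤ w}, there is c with x·c ≤ w and S(v·c) ≠ 0. Then |c| ≤ |w| − |y| ≤ γ_r.

Suppose x < y. Then x ∈ B, so there is c with x·c < w and S(v·c) ≠ 0. Choose one of least size. Since h agrees with S below w, we have h(v·c) ≠ 0, while h(v·c′) = 0 whenever |c′| < |c|. By induction, |c| ≤ γ_ρ ≤ γ_r. ∎

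**Theorem 5.** Let K be any field, let p ≥ 2 be the maximal arity, and let r ≥ 2. Two inequivalent MTA of dimension at most r differ on a tree with at most

2(1 + p + ⋯ + p^r) − p − 1

nodes. Some pair attains this bound.

*Proof.* The stated number is s_{r+1} + γ_r. Let z be the least tree on which the two series S and S′ differ. If z ∈ G_{S′}, then |z| ≤ s_r. Otherwise z = u·c with u ∈ ∂G_{S′}, so |u| ≤ s_{r+1}. By Lemma 2(b), column c of H_S is outside the span of the columns of smaller size. Hence S ≠ 0, and |c| ≤ γ_r by Lemma 7.

For tightness, let A have states 1,…,r and the following transitions, all of weight 1:

a → 1, f(i,…,i) → i+1 for i < r, f(r,…,r) → 1.

Let A′ have the extra transition f(r,…,r) → 2, also of weight 1. In both, λ selects state 1. Each automaton thus counts its runs with state 1 at the root.

By induction, a subtree reaching state i has at least s_i nodes. If A and A′ differ on a tree, some accepting run of A′ on it uses the extra transition. Take a topmost node where it does. The subtree at this node has at least s_{r+1} nodes.

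To reach state 1, the next ancestors must use the transitions of A with left sides f(i,…,i), for i = 2,…,r in turn. The one for i adds at least 1 + (p−1)s_i = s_{i+1} − s_i nodes. So the tree has at least s_{r+1} + γ_r nodes.

Finally, the automata are inequivalent. Replace one occurrence of P₂ in P_{r+1} by P_{r+1}. The resulting tree has no run in A and exactly one accepting run in A′. ∎

## 7 Conclusion

Multiplicity tree automata can be learned without membership queries when the oracle returns valued counterexamples that are least for a fixed compatible order, even an unknown one. Over infinite fields, the worst-case number of counterexamples for deterministic learners is exactly |A| − r² when the order is known. Not knowing the order costs at most r(r−1)/2 more.

We do not know whether this additional term is necessary. Also, our time bounds count field operations. They give polynomial time over a fixed finite field, but we make no claim about bit complexity over ℚ.
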